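# Tight Static Guarantees and Dynamic Top-Up Policies for Multi-Day Appointment Scheduling with Patient Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online booking lets a clinic decide each morning which days to offer to patients, who choose among them and may later cancel or fail to show up. Feldman, Liu, Topaloglu and Ziya showed that the best static policy for this problem has an optimality gap of $O(\sqrt\lambda)$ per day when the daily demand $\lambda$ and the capacity grow in proportion. We first give a guarantee that is stronger on every instance. It yields the exact worst-case ratio between the best static and the best dynamic policy for each capacity, overtime cost and lowest show-up probability. We then scale demand and capacity, keeping the other parameters fixed. If capacity is binding and show-up probabilities do not increase with delay, the optimal profit falls short of the deterministic upper bound by $\Theta\big(\sqrt{\ln\lambda}\,(\lambda/\ln\lambda)^{1/2^{n+1}}\big)$, and an explicit policy attains this order. Here $n\ge0$ counts the chances to correct the schedule. The rate beats $\sqrt\lambda$ when $n\ge1$, which requires that advance bookings with the highest show-up probability can fill the capacity. Finally, suppose also that cancellations stop at a common deadline and that the most reliable advance bookings can more than fill the capacity. Then a one-dimensional dynamic program gives a policy whose additive optimality gap is $O(\ln^{3/2}\lambda)$, and this gap tends to zero if the deadline precedes the appointment day.

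## 1 Introduction

A clinic that lets patients pick their appointment day gives up direct control of its workload. It can open and close days, but the number of patients who book a day and keep their booking remains random. Too few patients leave staff idle, and too many cause overtime. The simplest response is a static policy, which uses the same offer probabilities every day. Before adopting one, a clinic would like to know how much profit it forgoes and whether a simple rule that looks at the schedule can recover it.

Feldman et al. (2014) introduced a model for this question. Their main performance result states that the best static policy earns a fraction $1-O(1/\sqrt\lambda)$ of the optimal profit when the daily demand $\lambda$ and the capacity $C$ grow together. They also propose a dynamic heuristic that performs better in simulations, but they prove no better rate for it. In this paper, we improve their result in three steps.

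First, we settle the worst case for static policies. Our guarantee needs no additional assumptions and is stronger than theirs on every instance. For every capacity, overtime cost and lowest show-up probability, it is tight against the optimal dynamic policy as the scheduling horizon grows. The order $\sqrt\lambda$ of the static gap is also exact whenever capacity is binding, overtime is unprofitable, show-up probabilities do not increase with delay, and some optimal deterministic plan uses advance bookings.

Second, we study a dynamic policy that slightly underbooks each day and tops it up in rounds of decreasing size. The number of useful rounds is an integer $n$, determined by the timing of cancellations and by the optimal deterministic plans. If capacity is binding and show-up probabilities do not increase with delay, the policy loses $O\big(\sqrt{\ln\lambda}\,(\lambda/\ln\lambda)^{1/2^{n+1}}\big)$ against the deterministic upper bound, and no policy loses a smaller order. One round already reduces the gap to $O((\lambda\ln\lambda)^{1/4})$.

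Third, since the deterministic bound cannot certify anything better, we construct a sharper bound. Suppose in addition that cancellations stop at a common deadline and that the most reliable advance bookings can more than fill the capacity. A one-dimensional dynamic program then gives both an upper bound and a nearly matching policy. The additive optimality gap is $O(\ln^{3/2}\lambda)$, and it is $O(\lambda^{-1/4}\ln^{7/4}\lambda)$ if the deadline precedes the appointment day.

The two dynamic results are asymptotic, with the horizon and the patient behavior held fixed. They give no better order than $\sqrt\lambda$ when same-day patients are strictly more likely to show up than all others.

Section 2 discusses related work and Section 3 states the model. Section 4 treats static policies, Section 5 treats dynamic policies and Section 6 concludes.

## 2 Literature Review

The closest work is Feldman et al. (2014), who add patient choice to the multi-day model of Liu et al. (2010). We cite their results by the numbering of the manuscript of May 21, 2013, in which the performance guarantee is Proposition 5. We know of no earlier improvement of that guarantee for their model. Later papers analyze neighboring models. Truong (2015) solves an advance scheduling problem in which patients take the earliest appointment offered. Gallego et al. (2015) and Wang et al. (2018) give online algorithms for booking with preferences. Liu et al. (2019) prove that a static randomized policy is asymptotically optimal in a slot offering problem.

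Our static guarantee belongs to a family of Poisson bounds for nonadaptive policies; see Yan (2011) and Ma et al. (2018). The nearest is due to Epstein and Ma (2022), who study one round of job offers with a linear penalty for excess acceptances. The idea of scaling down a linear programming solution, and the resulting Poisson constant, come from their work. We carry the bound over to the present model and show that it is tight against the optimal dynamic policy.

Our top-up rounds follow the pattern of multistage sampling in Bartroff (2006). He samples one Brownian motion until it crosses a boundary, using stage sizes that shrink like iterates of $x\mapsto\sqrt{x\log x}$. Our rates are his critical functions, and our lower bound proceeds stage by stage as his does. In our setting, many service days compete for the same patients and booked patients can cancel. The number of useful rounds is therefore determined by the instance, and identifying it is part of our result.

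In revenue management, re-solving beats the square-root loss when controls can be updated during the arrival process; see Reiman and Wang (2008) and Jasin and Kumar (2012). With cancellations and no-shows, Dai et al. (2019) obtain a square-root loss. Freund and Zhao (2022) obtain a bounded loss for one resource with no-shows, and Arlotto et al. (2026) obtain constant optimality gaps in a selection problem whose hindsight bound is too loose. The last two papers decide on each request separately, whereas our provider commits to its offer probabilities for a whole day.

## 3 Model Primitives

We use the model of Feldman et al. (2014). The daily numbers of requests are independent Poisson variables with mean $\lambda$. An appointment has *lead* $j\in\mathcal T=\{0,\dots,\tau\}$ if it is booked $j$ days before its service day. Each morning, the provider picks a distribution over subsets of $\mathcal T$, and each request that day sees an independent draw from it. A patient who sees $S$ books lead $j\in S$ with probability $v_j/(1+\sum_{k\in S}v_k)$, where $v_j>0$. Write $|x|=\sum_jx_j$. The proof of their Proposition 1 shows that the attainable vectors of booking probabilities form the set

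$$\mathcal X=\{x\ge0:\ x_j\le v_j(1-|x|)\text{ for all }j\in\mathcal T\}.\tag{1}$$

Note that $|x|<1$ on $\mathcal X$.

An appointment with lead $j$ survives day $i=0,\dots,j$ after its booking with probability $r_{ij}\in(0,1]$, independently of everything else. It is *retained* if it survives all these days, which has probability $\bar r_j=r_{0j}\cdots r_{jj}$. As in their model, $\bar r_0\ge\dots\ge\bar r_\tau$. A retained patient shows up with probability $s_j\in(0,1]$ and then yields a revenue of one. Let $R_j$ be the number of retained appointments with lead $j$ for a service day, and let $R=\sum_jR_j$. Given an integer capacity $C\ge1$ and an overtime cost $\theta>0$, the expected profit of that day is

$$\mathbb E\Big\{\sum_js_jR_j-\theta[R-C]^+\Big\}.$$

The system starts empty. Let $V^\pi$ be the upper limit of the average expected daily profit of policy $\pi$, and let $V^*$ be its supremum over nonanticipating policies. The policies that give our lower bounds on $V^*$ depend only on the current schedule, so the results also hold for that smaller class.

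It is convenient to describe a decision by $y_j=\bar r_jx_j$. The bookings made that day with lead $j$ then produce a Poisson number of retained appointments with mean $\lambda y_j$, which we call the *load* of lead $j$. The set $\mathcal Y$ of feasible $y$ is a polytope. It contains all sufficiently small nonnegative vectors and is closed under decreasing coordinates toward zero.

*Stage* $h$ of a service day is the day $h$ days before it. Let $\mathcal F_h$ be the information available that morning, including that morning's decision, and let $W_h=\sum_{j\ge h}R_j$. Every policy has the following property.

**(P)** Given $\mathcal F_h$, the variables $R_h,\dots,R_\tau$ are independent, $R_h$ is Poisson, and $R_j$ for $j>h$ is binomial with success probability $r_{j-h,j}\cdots r_{jj}$.

Loads are at most $\lambda$, so $\mathbb ER_j^2\le\lambda^2+\lambda$. We also use the standard bound

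$$\mathbb P\{\pm(\mathsf{Pois}(z)-z)\ge t\}\le\exp\Big(-\frac{t^2}{2(z+t)}\Big),\qquad t>0.\tag{2}$$

## 4 Static Model

A static policy uses the same $y$ every day. Let $F(\alpha)=\mathbb E[\mathsf{Pois}(\alpha)-C]^+$. The optimal static profit and its deterministic approximation are

$$\Pi^*=\max_{y\in\mathcal Y}\big\{\lambda\,s\cdot y-\theta F(\lambda|y|)\big\},\qquad Z_{DET}=\max_{y\in\mathcal Y}\big\{\lambda\,s\cdot y-\theta[\lambda|y|-C]^+\big\}.$$

The proof of Lemma 7 in Feldman et al. (2014) gives

$$F'(\alpha)=\mathbb P\{\mathsf{Pois}(\alpha)\ge C\},\qquad F(\alpha)=(\alpha-C)F'(\alpha)+C\,\mathbb P\{\mathsf{Pois}(\alpha)=C\}.\tag{3}$$

Thus $F$ is convex, $F(0)=0$ and $0\le F'\le1$. The next lemma restates their upper bound in a form that we need later. Its proof is in the appendix.

**Lemma 1.** *For every $\eta>0$, there are a policy and an independently drawn random service day whose expected profit is at least $V^*-\eta$ and for which $\bar y=(\mathbb ER_j/\lambda)_{j\in\mathcal T}$ lies in $\mathcal Y$. Consequently, $V^*\le Z_{DET}$.*

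For a random service day, we include its date in each $\mathcal F_h$, so that (P) still holds.

### 4.1 Performance Guarantee

For $0<a\le C$ and $\vartheta>0$, define

$$\Gamma(a,\vartheta)=\max_{0\le t\le1}\Big\{t-\vartheta\,\frac{F(ta)}a\Big\},\qquad\gamma_C(\vartheta)=\Gamma(C,\vartheta).$$

**Proposition 2.** *Let $\hat y$ attain $Z_{DET}$, and set $a=\min\{\lambda|\hat y|,C\}$ and $\underline s=\min_js_j$. Then*

$$\frac{\Pi^*}{V^*}\ \ge\ \Gamma\Big(a,\frac{\theta a}{Z_{DET}}\Big)\ \ge\ \gamma_C\Big(\frac\theta{\underline s}\Big).$$

*Proof.* Small positive loads are feasible and profitable, so $Z_{DET}$, $V^*$ and $a$ are positive. Let $\alpha=\lambda|\hat y|$. Since $F'\le1$, we have $F(t\alpha)\le F(ta)+t[\alpha-C]^+$ for $t\in[0,1]$. Using the static policy $t\hat y$, we obtain

$$\Pi^*\ge tZ_{DET}-\theta F(ta).\tag{4}$$

Maximizing over $t$ and applying Lemma 1 gives the first inequality.

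The vector $(a/\alpha)\hat y$ is feasible and has total load $a\le C$, so $Z_{DET}\ge\underline s\,a$. The function $\Gamma$ is nonincreasing in $\vartheta$. It is also nonincreasing in $a$, because $F$ is convex with $F(0)=0$. This gives the second inequality. □

For comparison, Proposition 5 of Feldman et al. (2014) can be written as

$$\frac{\Pi^*}{V^*}\ge1-\frac{\theta\lambda\bar r_0/\sqrt{2\pi C}}{s_0\min\{\lambda\bar r_0v_0/(1+v_0),\,C\}}.\tag{5}$$

The denominator is at most $Z_{DET}$, as we see by offering only lead 0. Convexity, (3) and Stirling's bound give $F(a)\le aF(C)/C\le a/\sqrt{2\pi C}$. Since $a<\lambda\bar r_0$, the first bound in Proposition 2 strictly exceeds (5) on every instance, even with $t=1$.

By (3), the second bound has the closed form

$$\gamma_C(\vartheta)=1-\vartheta\,\mathbb P\{\mathsf{Pois}(\alpha^\circ)=C\},$$

where $\alpha^\circ$ is the largest $\alpha\le C$ with $\vartheta F'(\alpha)\le1$. This constant is always positive and does not involve the demand, preferences or cancellations. It also degrades slowly with the overtime cost. Integrating (2) gives $F(C-u\sqrt C)\le\sqrt{\pi C/2}\,e^{-u^2/2}$ for $0\le u\le\sqrt C$. For $\vartheta\ge1$, the choice $u=\sqrt{2\ln\vartheta}$ yields

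$$\gamma_C(\vartheta)\ge1-\frac{\sqrt{2\ln\vartheta}+\sqrt{\pi/2}}{\sqrt C},$$

which holds trivially if $u>\sqrt C$. In contrast, the loss in (5) is linear in $\theta$.

Feldman et al. (2014) evaluate (5) with $v_0=\bar r_0=1$, $s_0=0.9$ and $\theta=1.5$. The table compares the guarantees for their two clinics.

| $(C,\lambda)$ | Bound (5) | Proposition 2, same data | Proposition 2, all $s_j\ge0.9$ |
|---|---|---|---|
| $(12,16)$ | 62% | 71.4% | 80.9% |
| $(36,48)$ | 78% | 83.4% | 88.9% |

### 4.2 Tightness of the Guarantee

Proposition 2 compares a static policy with an upper bound on $V^*$, so it could in principle be pessimistic. The next result shows that neither of its bounds can be raised.

**Proposition 3.** *Fix $C$, $\theta$, $\underline s\in(0,1]$ and $a\in(0,C]$. For the instances with $v_j=r_{ij}=1$, $s_j=\underline s$ and $\lambda=a(\tau+2)/(\tau+1)$, we have $Z_{DET}=\underline s\,a$ and*

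$$\lim_{\tau\to\infty}\Pi^*/V^*=\Gamma(a,\theta/\underline s).$$

*In particular, the infimum of $\Pi^*/V^*$ over all instances with given $C$, $\theta$ and $\underline s$ equals $\gamma_C(\theta/\underline s)$.*

*Proof.* The attainable total loads form the interval $[0,a]$. Hence $Z_{DET}=\underline s\,a$ and $\Pi^*=\underline s\,a\,\Gamma(a,\theta/\underline s)$. It remains to show that $V^*\to\underline s\,a$.

Fix an integer $K$, and call a day open if it has fewer than $C$ appointments. If at least $K$ days in the horizon are open, offer the $K$ earliest. Otherwise, offer nothing. Each offered day has room for at least one patient and receives $\mathsf{Pois}(\lambda/(K+1))$ bookings. Since $\mathbb E[\mathsf{Pois}(z)-1]^+\le z^2/2$, one day's bookings create at most $\lambda^2/(2K)$ units of expected overtime.

If nothing is offered, then at least $C(\tau+2-K)$ bookings were made during the preceding $\tau$ days. The number of those bookings is stochastically at most $\mathsf{Pois}(\tau\lambda K/(K+1))$. As $\tau\to\infty$, we have $\lambda K/(K+1)\to aK/(K+1)<C$. The probability of offering nothing therefore tends to zero, uniformly over days. Thus

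$$\liminf_{\tau\to\infty}V^*\ge\underline s\,a\frac K{K+1}-\frac{\theta a^2}{2K}.$$

Letting $K\to\infty$ and using Lemma 1 proves the limit. The last claim follows by taking $a=C$. □

### 4.3 Static Model under Large Demand Volume

From now on, we fix $\tau,v,r,s,\theta$ and $c>0$, and let $C=c\lambda$ grow through the integers. Constants in asymptotic notation may depend on these fixed parameters. The set $\mathcal Y^*$ of vectors attaining $Z_{DET}$ does not depend on $\lambda$. We say that capacity is *binding* if $|y|=c$ for all $y\in\mathcal Y^*$. In that case, $c<1$. The next two results are proved in the appendix.

**Lemma 4.** *Assume that capacity is binding.*

*(a) There is a constant $\kappa>0$ such that every, possibly random, service day with $\bar y\in\mathcal Y$ has expected profit at most $Z_{DET}-\kappa\,\mathbb E|R-C|$.*

*(b) If $s_0\ge\dots\ge s_\tau$ and $y\in\mathcal Y^*$ has $y_0=0<y_j$, then $s_j=s_0$. Moreover, moving a sufficiently small amount from $y_j$ to $y_0$ gives another point of $\mathcal Y^*$.*

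**Proposition 5.** *(a) If capacity is not binding, then $Z_{DET}-\Pi^*$ is exponentially small in $\lambda$.*

*(b) If capacity is binding, $\theta>s_0\ge\dots\ge s_\tau$, and some $y\in\mathcal Y^*$ has $y_j>0$ for some $j\ge1$, then $V^*-\Pi^*=\Theta(\sqrt\lambda)$.*

Under the conditions of part (b), a smaller order of optimality gap requires a dynamic policy.

## 5 Dynamic Model

A late booking can correct an earlier fluctuation only after that fluctuation has been observed. To count the possible corrections, let

$$\chi(j)=\min\{h\in\{0,\dots,j\}:\ h=j\text{ or }r_{j-h,j}<1\}.$$

This is the last stage at which the number of appointments with lead $j$ can change. Define the *depth* of lead $j$ recursively by $d(j)=0$ if $\chi(j)=0$, and $d(j)=1+\max_{i<\chi(j)}d(i)$ otherwise. The depth of the instance is

$$n=\max_{y\in\mathcal Y^*}\ \min_{j:\,y_j>0}d(j).$$

It can be found by solving the deterministic problem at most $\tau+1$ times, each time closing the leads below a given depth. For example, $d(j)=j$ if there are no cancellations.

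Write $L=\ln\lambda$, and define the scales

$$m_0=\lambda,\qquad m_{i+1}=\sqrt{m_iL},\qquad g_i=\sqrt{m_i}=\sqrt L\,(\lambda/L)^{1/2^{i+1}}.$$

Thus $g_0=\sqrt\lambda$, $g_1=(\lambda L)^{1/4}$ and $g_{i+1}=o(g_i)$.

### 5.1 Top-Up Policy

Assume that capacity is binding and $s_0\ge\dots\ge s_\tau$. If $n=0$, the top-up policy is the optimal static policy. Otherwise, take $y^*\in\mathcal Y^*$ whose support $B$ contains only leads of depth at least $n$, and let $x^*_j=y^*_j/\bar r_j$. Since $0\notin B$, Lemma 4(b) gives $s_j=s_0$ for all $j\le\max B$. Hence $Z_{DET}=s_0C$.

Let $j_0$ minimize $\chi$ over $B$. Since $d(j_0)\ge n$, there are leads $j_1,\dots,j_n$ with $j_i<\chi(j_{i-1})$. All of them are smaller than every lead in $B$, so $c=\sum_j\bar r_jx_j^*<\bar r_{j_1}$. Set

$$\beta=\min\{1,\ \bar r_{j_1}/c-1\},\qquad a_i=24\,m_i/\beta^2\quad(1\le i\le n),\qquad a_{n+1}=0.$$

Each morning, the policy acts as follows.

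1. For $j\in B$, it sets $y_j=(1-a_1/C)\,y_j^*$.
2. For $i=1,\dots,n$, it observes the shortfall $Y_i$, which is $C$ minus the number of appointments on the books for the day $j_i$ days ahead. It sets
$$\lambda y_{j_i}=\min\big\{[Y_i-a_{i+1}]^+,\ (1+\beta/2)\,a_i\big\}.$$
3. It closes all other leads.

Thus each round aims to leave exactly the reserve needed by the next one.

**Proposition 6.** *Assume that capacity is binding and $s_0\ge\dots\ge s_\tau$. For large $\lambda$, the top-up policy $\pi$ is feasible and*

$$V^*-V^\pi\le Z_{DET}-V^\pi=O(g_n).$$

*Proof.* For $n=0$, use (4) with $t=1$. Assume $n\ge1$ and let $\delta=a_1/C$, which tends to zero.

We first check feasibility. Since $a_i=o(a_1)$ for $i\ge2$, the booking probabilities of the leads $j_1,\dots,j_n$ sum to at most

$$\frac{(1+\beta/2)\sum_ia_i}{\lambda\bar r_{j_1}}\le\frac{(1+\beta)a_1}{\lambda\bar r_{j_1}}\le\delta.$$

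The decision $x$ therefore satisfies $1-|x|\ge(1-\delta)(1-|x^*|)$. This gives the constraints in (1) for $j\in B$. The other constraints hold for large $\lambda$ because $\delta\to0$ and $|x^*|<1$.

Now follow one service day after the first $\tau$ days, and let $Y_i$ be its shortfall at stage $j_i$. By the choice of the leads, no appointment on the books at that time can still be canceled. Let $A_i=\{|Y_i-a_i|\le\beta a_i/2\}$. On $A_i$ and for large $\lambda$, the load chosen at stage $j_i$ is exactly $Y_i-a_{i+1}$. Hence

$$Y_i-a_i=z-\mathsf{Pois}(z),$$

where $z=C-a_1$ for $i=1$, and $z=Y_{i-1}-a_i$ on $A_{i-1}$ for $i\ge2$. With $t=\beta a_i/2$, both cases satisfy $z+t\le36m_{i-1}/\beta^2$, while $t^2=144m_{i-1}L/\beta^2$. By (2), each round fails with conditional probability at most $2\lambda^{-2}$. So $\mathbb P(A_n^c)\le2n\lambda^{-2}$.

On $A_n$, we have $R-C=\mathsf{Pois}(Y_n)-Y_n$, whose conditional mean absolute value is at most $\sqrt{3a_n/2}$. Since $\mathbb E(R-C)^2=O(\lambda^2)$, the Cauchy–Schwarz inequality shows that $A_n^c$ contributes $O(1)$ to $\mathbb E|R-C|$. Thus $\mathbb E|R-C|=O(g_n)$. Every lead in use has show-up probability $s_0$, so

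$$Z_{DET}-V^\pi=\mathbb E\{s_0(C-R)+\theta[R-C]^+\}=O(g_n).\qquad\square$$

For a concrete case, suppose that all leads share a show-up probability below $\theta$, as in the experiments of Feldman et al. (2014). Suppose also that $r_{jj}=1$, as in the dynamic program of their Section 5.1. Then $d(j)\ge1$ for all $j\ge1$. If advance bookings alone can fill the capacity, then capacity is binding and $n\ge1$. The gap falls from $\Theta(\sqrt\lambda)$ for the best static policy to $O((\lambda\ln\lambda)^{1/4})$, whatever the earlier cancellation probabilities are.

### 5.2 Matching Lower Bound

We now show that no policy comes closer to $Z_{DET}$ in order, including the logarithmic factor. We use the Berry–Esseen inequality for independent summands, whose constant is below one; see Shevtsova (2010). The third absolute central moment of a Bernoulli variable is at most its variance, and Poisson variables are limits of binomial ones. Hence a sum $W$ of independent binomial and Poisson variables, with mean $M$ and variance $\sigma^2>0$, satisfies

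$$\sup_u\big|\mathbb P\{W\le M+u\sigma\}-\Phi(u)\big|\le1/\sigma,\tag{6}$$

where $\Phi$ is the standard normal distribution function.

**Lemma 7.** *Along a sequence $\lambda\to\infty$, consider service days that satisfy (P), with arbitrary loads. If $\mathbb P\{R_j\ge\epsilon\lambda\}\ge\epsilon$ for a fixed lead $j$ and a fixed $\epsilon>0$, then $\mathbb E|R-C|=\Omega(g_{d(j)})$.*

*Proof.* Let $q=d(j)$, and suppose that $\mathbb E|R-C|=o(g_q)$ along a subsequence. Call a lead $j$ *large at level $i$* if $\mathbb P\{R_j\ge\epsilon m_i\}\ge\epsilon$ along the current subsequence for some $\epsilon>0$. We prove the following claim.

*If $j$ is large at level $i$ and $i+d(j)\le q$, then $\chi(j)>0$, and some $j'<\chi(j)$ is large at level $i+1$ along a further subsequence.*

The given lead is large at level 0, and $d(j')\le d(j)-1$. The claim can therefore be applied indefinitely to strictly decreasing leads, which is a contradiction.

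To prove the claim, let $h=\chi(j)$ and $A=\{\mathbb E[R_j\mid\mathcal F_h]\ge\epsilon^2m_i/2\}$. Markov's inequality on $A^c$ gives $\mathbb P(A)\ge\epsilon/2$. Let $M$ and $\sigma^2$ be the mean and variance of $W_h$ given $\mathcal F_h$. Given $\mathcal F_h$, the variable $R_j$ is either Poisson or binomial with a fixed success probability below one. So, on $A$, we have $\sigma\ge\sigma_0:=\epsilon'\sqrt{m_i}$ for a constant $\epsilon'>0$.

If $h=0$, then $W_h=R$. On $A$ and for large $\lambda$, (6) gives

$$\mathbb P\{|R-C|\le\sigma/2\mid\mathcal F_0\}\le1/\sqrt{2\pi}+2/\sigma\le1/2.$$

Then $\mathbb E|R-C|\ge\epsilon\sigma_0/8=\Omega(g_i)$, which contradicts our supposition because $i\le q$. Hence $h>0$. It follows that $i+1\le q$ and $\mathbb E|R-C|=o(g_{i+1})$.

Let $\xi=\sqrt{(\ln\sigma_0)/2}$ and $A'=A\cap\{M\ge C-\xi\sigma\}$. On $A'$, (6) yields

$$\mathbb E\{[W_h-C]^+\mid\mathcal F_h\}\ge\sigma\big(1-\Phi(\xi+1)-1/\sigma\big)\ge\sigma_0^{3/4-o(1)}.$$

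On the other hand, $[W_h-C]^+\le|R-C|$ and $g_{i+1}=\sigma_0^{1/2+o(1)}$. Therefore $\mathbb P(A')\to0$.

On $A\setminus A'$, Chebyshev's inequality gives $W_h\le C-\xi\sigma_0/2$ with conditional probability at least $1-4/\xi^2$. Also $\xi\sigma_0=\Theta(m_{i+1})$, so Markov's inequality gives $\mathbb P\{R\le C-\xi\sigma_0/4\}\to0$. Combining these facts,

$$\mathbb P\Big\{\sum_{j'<h}R_{j'}\ge\xi\sigma_0/4\Big\}\ge\epsilon/2-o(1).$$

Along a further subsequence, one of these finitely many leads is large at level $i+1$. □

**Proposition 8.** *If capacity is binding, then $Z_{DET}-V^*=\Omega(g_n)$. If also $s_0\ge\dots\ge s_\tau$, then $Z_{DET}-V^*=\Theta(g_n)$.*

*Proof.* Suppose that $Z_{DET}-V^*=o(g_n)$ along a subsequence, and take the service days given by Lemma 1 with $\eta=1$. Lemma 4(a) gives $\mathbb E|R-C|=o(g_n)$. By Jensen's inequality, the deterministic objective at $\bar y$ is at least $Z_{DET}-o(\lambda)$. So $\bar y$ converges to a point of $\mathcal Y^*$ along a further subsequence.

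By the definition of $n$, this limit uses a lead $j$ with $d(j)\le n$. Thus $\mathbb ER_j\ge\epsilon\lambda$ for some $\epsilon>0$ and all large $\lambda$. Since $\mathbb ER_j^2\le2\lambda^2$, the Paley–Zygmund inequality gives $\mathbb P\{R_j\ge\epsilon\lambda/2\}\ge\epsilon^2/8$. Lemma 7 now gives $\mathbb E|R-C|=\Omega(g_n)$, a contradiction. The second claim follows from Proposition 6. □

### 5.3 Policy from a One-Dimensional Dynamic Program

By Proposition 8, proving a gap of $o(g_n)$ requires a better upper bound than $Z_{DET}$. We obtain one under three assumptions.

- **(A1)** $\theta>s_0\ge\dots\ge s_\tau$.
- **(A2)** For some $0\le k<\tau$, we have $r_{ij}=1$ whenever $j-i<k$, and $\varrho:=\max_{j>k}r_{j-k,j}<1$.
- **(A3)** Some $y^+\in\mathcal Y$ with $|y^+|>c$ is supported on $\{j>k:\ r_{j-k,j}=\varrho,\ s_j=s_0\}$.

Assumption (A2) makes stage $k$ the common cancellation deadline and puts no new restriction on earlier cancellations. Assumption (A3) says that the most reliable advance bookings can more than fill the capacity. These assumptions imply that capacity is binding, $Z_{DET}=s_0C$ and $d(j)=\min\{j,k\}$. Hence $n=k$.

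For an integer shortfall $w$, define

$$J_0(w)=s_0[w]^++(\theta-s_0)[-w]^+,\qquad J_{h+1}(w)=\min_{z\ge0}\mathbb EJ_h(w-\mathsf{Pois}(z))\quad(0\le h<k).\tag{7}$$

By induction, $(\theta-s_0)[-w]^+\le J_h(w)\le J_0(w)$. Comparing with $z=0$ shows that a minimizer $z_h(w)$ in (7) exists and satisfies

$$z_h(w)\le\theta[w]^+/(\theta-s_0).\tag{8}$$

For integers $N\ge0$, let $\psi(N)=\mathbb EJ_k(C-\mathsf{Bin}(N,\varrho))$. Since $\psi(N)\ge(\theta-s_0)(\varrho N-C)$, this function has a minimizer $N^*$. Write $\psi^*=\psi(N^*)$.

**Lemma 9.** *Under (A1)–(A3), we have $V^*\le Z_{DET}-\psi^*$, $\psi^*=O(g_k)$ and $\varrho N^*=C+o(\lambda)$.*

*Proof.* Under any policy, the expected profit of a service day is at most $s_0C-\mathbb EJ_0(C-R)$. At a stage $h<k$, the count $W_{h+1}$ is known and $R_h$ is conditionally Poisson. Repeated use of (7) gives $\mathbb EJ_0(C-R)\ge\mathbb EJ_k(C-W_k)$.

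Given $\mathcal F_k$, each appointment on the books is retained with some probability $p\le\varrho$. We can realize this as two independent trials with success probabilities $p/\varrho$ and $\varrho$. Similarly, $\mathsf{Pois}(z)$ has the law of $\mathsf{Bin}(\mathsf{Pois}(z/\varrho),\varrho)$. So the law of $W_k$ is a mixture of the laws $\mathsf{Bin}(N,\varrho)$, and $\mathbb EJ_k(C-W_k)\ge\psi^*$. This proves the first claim. Proposition 6 then gives the second.

The lower bound on $\psi$ gives $\varrho N^*\le C+O(g_k)$. Suppose that $\varrho N^*\le C-4\epsilon\lambda$ along a subsequence. Consider an isolated service day that has $N^*$ appointments at stage $k$, each retained with probability $\varrho$. It takes no bookings at stage $k$ and then follows the minimizers in (7). This day satisfies (P) at the stages below $k$, and $\mathbb E|R-C|=O(\psi^*)=O(g_k)$.

With probability tending to one, $W_k\le C-2\epsilon\lambda$ and $R\ge C-\epsilon\lambda$, so that $\sum_{h<k}R_h\ge\epsilon\lambda$. This is impossible if $k=0$. If $k\ge1$, Lemma 7 applies along a further subsequence to some lead below $k$, since its proof then uses only stages below $k$. It gives $\mathbb E|R-C|=\Omega(g_{k-1})$, a contradiction. □

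The lemma suggests aiming for $N^*$ appointments at the deadline. Let $\Delta=3\sqrt{N^*L}=\Theta(\sqrt{\lambda L})$. The *target policy* treats every service day as follows.

1. For $j>k$, it uses the constant load $\lambda y_j=\varrho(N^*-\Delta)y_j^+/|y^+|$. The number $N'$ of appointments on the books on the morning of stage $k$ is then $\mathsf{Pois}(N^*-\Delta)$.
2. At stage $k$, it uses the load $\varrho\min\{[N^*-N']^+,2\Delta\}$.
3. At a stage $h<k$ with shortfall $w$, it uses the load $\min\{z_h(w),\delta\lambda\}$.

To choose $\delta>0$, fix $t_0\in(c/|y^+|,1)$ and require that $\mathcal Y$ contain every vector with entries in $[0,\delta/(1-t_0)]$. By Lemma 9, for large $\lambda$ each morning's decision is dominated by a convex combination of $y^+$ and such a vector. The policy is therefore feasible.

**Proposition 10.** *Under (A1)–(A3), the target policy $\pi$ satisfies*

$$V^*-V^\pi=O\big(g_kL^{3/2}/\sqrt\lambda\big).$$

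*This gap is $O(\ln^{3/2}\lambda)$ if $k=0$, and it is $O(\lambda^{-1/4}\ln^{7/4}\lambda)$ if $k\ge1$.*

*Proof.* Follow one service day after the first $\tau$ days. All leads in use have show-up probability $s_0$, so $Z_{DET}-V^\pi=\mathbb EJ_0(C-R)$.

Let $U=N^*-N'$. When $0\le U\le2\Delta$, we can realize $W_k$ as $\mathsf{Bin}(N^*+\zeta,\varrho)$, where $\zeta=\mathsf{Pois}(U)-U$. The later evolution of the day depends only on $W_k$. Define

$$A=\{0\le U\le2\Delta,\ \ |\zeta|\le\lambda^{1/3},\ \ |W_k-\varrho N^*|\le\Delta\}.$$

By (2) and Hoeffding's inequality, $\mathbb P(A^c)=O(\lambda^{-4})$. By the Cauchy–Schwarz inequality, $A^c$ contributes $O(1/\lambda)$ to $\mathbb EJ_0(C-R)$. On $A$, every later shortfall is at most $C-\varrho N^*+\Delta=o(\lambda)$. By (8), the cap $\delta\lambda$ is then inactive. Hence

$$Z_{DET}-V^\pi=\mathbb E\{J_k(C-W_k)\mathbf 1_A\}+O(1/\lambda).\tag{9}$$

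We next compare the law of $W_k$ with that of $\mathsf{Bin}(N^*,\varrho)$. Fix an integer $w$ with $|w-\varrho N^*|\le\Delta$, and let $p_N=\mathbb P\{\mathsf{Bin}(N,\varrho)=w\}$. Then

$$\ln\frac{p_N}{p_{N-1}}=f(N),\qquad\text{where }f(N)=\ln\frac{(1-\varrho)N}{N-w}.$$

Since $0<\varrho<1$, we have $f(N^*)=O(\sqrt{L/\lambda})$. We also have $f'(N)=O(1/\lambda)$ for $|N-N^*|\le\lambda^{1/3}$. Both bounds are uniform in $w$. For integers $|\zeta|\le\lambda^{1/3}$, summation gives

$$\ln(p_{N^*+\zeta}/p_{N^*})=\zeta f(N^*)+O(\zeta^2/\lambda)=o(1).$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain a constant $K$ such that

$$p_{N^*+\zeta}\le p_{N^*}\big(1+\zeta f(N^*)+K\zeta^2L/\lambda\big).$$

Enlarge $K$ so that $KL/\lambda\ge f(N^*)^2$. The right side is then nonnegative for every real $\zeta$, so we may drop the restriction on $\zeta$ when bounding the expectation. Given $U\in[0,2\Delta]$, the variable $\zeta$ has mean zero and variance at most $2\Delta$. The linear term vanishes, and

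$$\mathbb P(A\cap\{W_k=w\})\le(1+2K\Delta L/\lambda)\,p_{N^*}.$$

Since $J_k\ge0$, substitution in (9) yields

$$Z_{DET}-V^\pi\le\big(1+O(L^{3/2}/\sqrt\lambda)\big)\psi^*+O(1/\lambda).$$

The result follows from Lemma 9. □

As an example, take a common show-up probability below $\theta$, a constant positive cancellation probability on each day before the appointment day, and no cancellations on that day. Then $k=1$. If advance bookings can more than fill the capacity, the best static policy loses $\Theta(\sqrt\lambda)$ per day against the optimal policy, while the loss of the target policy tends to zero.

The target policy is also inexpensive to compute. Since $J_h=J_0$ on nonpositive shortfalls, (7) has only $C$ nontrivial states per stage. Each $J_h$ is $\theta$-Lipschitz, and hence so is the objective in (7) as a function of $z$. Restricting $z$ to multiples of $1/\lambda$ raises $\psi^*$ by at most $k\theta/\lambda$, which the error term in the proof absorbs. Only values of $z$ and $N$ of size $O(\lambda)$ need to be examined. The number of arithmetic operations is thus polynomial in $\lambda$, with a degree independent of $\tau$. In contrast, the state of the exact dynamic program has $\tau(\tau+1)/2$ dimensions.

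## 6 Conclusion

We determined the exact worst-case performance of static policies in the model of Feldman et al. (2014). For binding capacity and show-up probabilities that do not increase with delay, we found the exact order of the difference between the optimal profit and its deterministic bound, together with a policy that attains it. Under (A1)–(A3), we obtained a polylogarithmic optimality gap, which vanishes when cancellations stop before the appointment day.

Two questions remain open. When $n=0$ and (A1)–(A3) fail, static policies can lose order $\sqrt\lambda$, and we do not give a tractable policy with a gap of smaller order. In addition, our reserves are chosen for the asymptotic analysis and are conservative. Tuning and testing them for small clinics would require a computational study.

## A Appendix: Omitted Results

### A.1 Proof of Lemma 1

Take a policy with $V^\pi>V^*-\eta/2$. Run it on days $0,\dots,H-1$ and offer nothing afterwards. The profits of the first $H$ service days are unchanged, and the expected profits of the next $\tau$ days are bounded independently of $H$. Draw the service day uniformly from these $H+\tau$ days. For a suitable large $H$, its expected profit is at least $V^*-\eta$.

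If $y(t)$ is the decision on day $t$, then

$$\bar y=\frac1{H+\tau}\sum_{t=0}^{H-1}\mathbb Ey(t).$$

This vector lies in $\mathcal Y$, which is convex and contains zero. By Jensen's inequality, the expected profit is at most $\lambda s\cdot\bar y-\theta[\lambda|\bar y|-C]^+\le Z_{DET}$. □

### A.2 Proof of Lemma 4

(a) The function $G(u)=\max\{s\cdot y:\ y\in\mathcal Y,\ |y|=u\}$ is concave and piecewise linear. Since capacity is binding, $c$ is the unique maximizer of $G(u)-\theta[u-c]^+$. Thus the left slope of $G$ at $c$ is positive and its right slope is below $\theta$. We take the right slope to be $-\infty$ at the end of the domain.

It follows that $G$ has a supergradient $\mu\in(0,\theta)$ at $c$. Since $Z_{DET}=\lambda G(c)$, the expected profit is at most

$$Z_{DET}+\mu\,\mathbb E(R-C)-\theta\,\mathbb E[R-C]^+\le Z_{DET}-\min\{\mu,\theta-\mu\}\,\mathbb E|R-C|.$$

(b) Moving $\epsilon$ from $y_j$ to $y_0$ changes $|x|$ by $\epsilon/\bar r_0-\epsilon/\bar r_j\le0$. The constraints in (1) for positive leads therefore remain valid. The constraint for lead 0 holds for small $\epsilon$ because $|x|<1$. The total load is unchanged, and the objective changes by $\lambda\epsilon(s_0-s_j)\ge0$. Optimality of $y$ gives both claims. □

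### A.3 Proof of Proposition 5

(a) Use a static policy $y\in\mathcal Y^*$ with $|y|\ne c$, and let $\alpha=\lambda|y|$. Its loss against $Z_{DET}$ is $\theta\,\mathbb E[\mathsf{Pois}(\alpha)-C]^+$ if $\alpha<C$, and $\theta\,\mathbb E[C-\mathsf{Pois}(\alpha)]^+$ if $\alpha>C$. Since $|\alpha-C|$ is proportional to $\lambda$, both are exponentially small by (2).

(b) Inequality (4) with $t=1$ gives $Z_{DET}-\Pi^*=O(\sqrt\lambda)$, which proves the upper bound.

For the lower bound, Lemma 4(b) provides $\hat y\in\mathcal Y^*$ with $\hat y_0>0$ and $\hat y_j>0$ for some $j\ge1$. Let $\alpha_\lambda$ be the total load of an optimal static policy. Lemma 4(a) and Jensen's inequality give $\alpha_\lambda=C+O(\sqrt\lambda)$. For large $\lambda$, the point $\alpha_\lambda/\lambda$ lies on a linear piece of $G$ that extends from $c$ to the left or to the right. Mix $\hat y$ with a vector attaining $G$ at the far end of that piece. This gives vectors $y^\lambda\to\hat y$ with total load $\alpha_\lambda$ and revenue $\lambda G(\alpha_\lambda/\lambda)$, so they are optimal static policies.

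Under $y^\lambda$, let $M=\mathbb E[W_1\mid\mathcal F_0]$. This is a weighted sum of independent Poisson counts, with fixed positive weights and variance $\Theta(\lambda)$. Also, $\mathbb EM+\lambda y_0^\lambda=\alpha_\lambda$. By the central limit theorem, for each fixed $K>0$, the event

$$A=\{M+\lambda y_0^\lambda\ge C+(K+1)\sqrt\lambda\}$$

has probability bounded away from zero.

Modify the policy by reducing the same-day load by $\sqrt\lambda$ whenever $A$ occurs. This is feasible for large $\lambda$ and affects no other service day. On $A$, the resulting total $R'$ has conditional mean $u\ge C+K\sqrt\lambda$ and conditional variance at most $u$. For large $\lambda$, Chebyshev's inequality gives

$$\mathbb P\{R'<C\mid\mathcal F_0\}\le u/(u-C)^2\le2/K^2.$$

The original total has the law of $R'$ plus an independent $\mathsf{Pois}(\sqrt\lambda)$ variable. The modification therefore gains at least

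$$\mathbb P(A)\,\sqrt\lambda\,\big(\theta(1-2/K^2)-s_0\big)$$

per day. Since $\theta>s_0$, this is $\Omega(\sqrt\lambda)$ for a sufficiently large fixed $K$. □
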